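# Exact minimaxity conditions for singular priors with moderately unequal eigenvalues and an application to small area estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of a normal mean with known covariance, under invariant quadratic loss and a Gaussian prior with a precision matrix of rank $r$ and an unknown scale. Let $\lambda_1\ge\cdots\ge\lambda_r$ be the eigenvalues of the standardized prior covariance, and put $\kappa=\lambda_1/\lambda_r$ and $d=\sum_i\lambda_r/\lambda_i$. Nakada, Kubokawa, Ghosh and Karmakar left a gap between their sufficient and necessary conditions for a family of hierarchical Bayes estimators indexed by $a>1/r$. We close it when $2a\kappa\le 3-7/(ar)$: minimaxity is then equivalent to $ar\le d-1$. For the uniform hyperprior the equivalence holds whenever $\kappa\le(3r+2)/(r+2)$, and it can fail at $\kappa=3$. For a modified hyperprior it holds for all eigenvalues. The empirical Bayes estimator based on the marginal likelihood is minimax if $\kappa\le2(r-1)/(r+2)$, and no larger bound on $\kappa$ suffices. The results apply to the hierarchical Bayes and REML predictors in the Fay–Herriot model.

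*Keywords:* Fay–Herriot model, hierarchical Bayes, minimaxity, restricted maximum likelihood, Stein identity

*2020 MSC:* 62C20, 62F15, 62J07

## 1. Introduction

Since the work of Stein [14] and James and Stein [8], a basic question about any shrinkage estimator of a normal mean has been whether it is minimax. For equal variances, Strawderman [16] found minimax hierarchical Bayes estimators, and Fourdrinier, Strawderman and Wells [6] gave general conditions on the hyperprior. Efron and Morris [4] developed the empirical Bayes approach, which Fay and Herriot [5] brought to small area estimation.

Unequal variances are harder, because the coordinates are shrunk by different nonlinear functions of one variance component. Berger and Robert [3] and Kubokawa and Strawderman [9] gave sufficient conditions for hierarchical Bayes estimators. Shinozaki and Chang [13] treated empirical Bayes estimators, and Kubokawa and Strawderman [10] treated benchmarked predictors based on the Fay–Herriot moment equation. Morris and Lysy [11] discuss the uniform hyperprior. Tan [17] showed numerically that likelihood-based empirical Bayes estimators need not be minimax, and constructed minimax estimators with a different direction of shrinkage.

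The closest work is that of Nakada, Kubokawa, Ghosh and Karmakar [12], who allow a singular prior precision. Their Proposition 5 gives two sufficient conditions for minimaxity of a hierarchical Bayes estimator. It also gives a weaker condition that is necessary for the unbiased estimator of the risk difference to be nonpositive. They point out the gap between these conditions. For the REML predictor they prove dominance only up to second order.

Our main finding is that their necessary condition characterizes minimaxity itself when the eigenvalue ratio $\kappa$ is moderate. For the uniform hyperprior on $(0,\infty)$, their sufficient conditions reduce to $\kappa\le3/2-1/r$. We decide minimaxity for every spectrum with $\kappa\le(3r+2)/(r+2)$, and show that their necessary condition can be insufficient beyond this range. For arbitrary spectra we give a sufficient condition that contains both of theirs. We also obtain finite-sample results for the marginal likelihood and REML estimators, for which we know of no earlier minimaxity theorem with unequal eigenvalues.

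The proofs use four classical tools: Stein's identity [15], integration by parts in the mixing variable as in [6, 12], the sign inequality behind Baranchik's positive-part argument [1], and risk expansions at distant means as in Berger [2]. The new step is to apply the sign inequality to functions of two independent posterior draws. This bounds the expected posterior covariance of the shrinkage factors, so that the unbiased estimator of the risk difference need not be nonpositive.

Section 2 defines the estimators, and Section 3 states the results. Section 4 treats small area estimation, and Section 5 lists what remains open. The Appendix contains the proofs.

## 2. Bayes Estimation for Singular Priors

Let $y\mid\theta\sim\mathcal N_m(\theta,\Sigma)$, with $\Sigma$ known and positive definite. The loss is $(\widehat\theta-\theta)^\top\Sigma^{-1}(\widehat\theta-\theta)$. An estimator is minimax exactly when its risk never exceeds $m$, the risk of $y$.

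For a nonnegative definite matrix $C$ of rank $r\le m$, consider the prior
$$\pi(\theta\mid\tau^2)\propto\tau^{-r}\exp\{-\theta^\top C\theta/(2\tau^2)\}.\tag{1}$$
Write $\Sigma^{1/2}C\Sigma^{1/2}=H\Lambda^{-1}H^\top$, where $H^\top H=I_r$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\cdots\ge\lambda_r>0$. Put $z=H^\top\Sigma^{-1/2}y$. By [12, equations (4) and (5)], the Bayes estimator and the marginal likelihood are
$$\begin{aligned}\widehat\theta^{\rm B}(\tau^2)&=y-\Sigma^{1/2}H(I_r+\tau^2\Lambda)^{-1}z,\\ L(\tau^2)&\propto|I_r+\tau^2\Lambda|^{-1/2}\exp\{-z^\top(I_r+\tau^2\Lambda)^{-1}z/2\}.\end{aligned}\tag{2}$$

The hierarchical Bayes estimator $\widehat\theta^{\rm HB}$ is the posterior mean of $\widehat\theta^{\rm B}(\tau^2)$ under the hyperprior of [12],
$$\pi(\tau^2)\propto|I_r+\tau^2\Lambda|^{1/2-a}I(\tau^2\ge\tau_0^2),\qquad a>1/r,\quad\tau_0^2\ge0.\tag{3}$$
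The restriction $a>1/r$ makes the posterior proper and is assumed throughout. The uniform hyperprior is the case $a=1/2$, $r\ge3$.

The empirical Bayes estimator $\widehat\theta^{\rm ML}$ is $\widehat\theta^{\rm B}(\hat\tau^2)$, where $\hat\tau^2$ is the smallest global maximizer of $L$ on $[0,\infty)$.

Our conditions involve
$$\rho_i=\lambda_r/\lambda_i,\qquad\kappa=\lambda_1/\lambda_r,\qquad d=\sum_{i=1}^r\rho_i.\tag{4}$$
Note that $d\ge1+(r-1)/\kappa$, with equality when $\lambda_1=\cdots=\lambda_{r-1}$.

## 3. Conditions for Minimaxity

### 3.1. Hierarchical Bayes estimators

Proposition 5 of [12] states that $\widehat\theta^{\rm HB}$ is minimax if
$$ar(2\kappa-1)\le\sum_{i=1}^r\frac{1+\tau_0^2\lambda_1}{1+\tau_0^2\lambda_i}-1\qquad\text{or}\qquad2ar\le d-\sum_{i=1}^r\frac1{1+\tau_0^2\lambda_i}.\tag{5}$$
It also states that the unbiased estimator of the risk difference can be everywhere nonpositive only if
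$$ar\le d-1.\tag{6}$$
Our main result is the following.

**Proposition 1.** *Let $\tau_0^2\ge0$ be arbitrary, and assume one of the following:*

(a) *$a=1/2$ and $\kappa\le(3r+2)/(r+2)$;*

(b) *$2a\kappa\le3-7/(ar)$;*

(c) *$a\le\min(1/2,1/\kappa)$.*

*Then $\widehat\theta^{\rm HB}$ is minimax if and only if (6) holds.*

The necessity holds for all eigenvalues, but the sufficiency does not.

**Proposition 2.** *Let $\Lambda$ and $\tau_0^2$ be arbitrary. Then $\widehat\theta^{\rm HB}$ is not minimax if $ar>d-1$. It is also not minimax if $ar=d-1$ and*
$$\sum_{i=1}^r(1-\rho_i)\{2a(ar+1)-(3ar+1)\rho_i\}>0.\tag{7}$$

**Remark 1.** If the $\lambda_i$ take exactly two values, (7) reads $2a\kappa>3-2/(ar+1)$. For $a=1/2$ this is precisely the failure of the bound in (a). Hence, for two-valued spectra with $d=r/2+1$, the uniform hyperprior gives a minimax estimator if and only if $\kappa\le(3r+2)/(r+2)$. For example, the spectra $(2,2,2,2,1,1)$ and $(3,3,3,1,1,1)$ both have $r=6$ and $d=4$. The first gives a minimax estimator for every $\tau_0^2$, and the second for none.

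**Remark 2.** Condition (b) is optimal apart from the constant 7, which cannot be replaced by 1. To see this, take $r=2k\ge4$, with $k$ eigenvalues equal to $\kappa$ and $k$ equal to 1, and let $ar=d-1$. Then $2a\kappa=1+\kappa(1-1/k)$. By continuity, some $\kappa>1$ gives $2a\kappa=3-1/(ar)$, and (7) holds there.

The next result places no bound on $\kappa$.

**Proposition 3.** *Let $\Lambda$ be arbitrary.*

(i) *The estimator $\widehat\theta^{\rm HB}$ is minimax if*
$$\sum_{i=1}^r\Big(2a\frac{\lambda_i}{\lambda_r}-1\Big)\frac{1+\tau^2\lambda_r}{1+\tau^2\lambda_i}\le ar-1\quad\text{for all }\tau^2\ge\tau_0^2.\tag{8}$$
*Each condition in (5) implies (8). Moreover, (8) holds if $ar<d-1$ and $\lambda_r\tau_0^2\ge2a(r-d)/(d-1-ar)$.*

(ii) *Replace (3) by*
$$\pi(\tau^2)\propto|I_r+\tau^2\Lambda|^{1/2}(1+\tau^2\lambda_r)^{-b}I(\tau^2\ge\tau_0^2),\qquad b>1.\tag{9}$$
*For every $\tau_0^2\ge0$, the resulting estimator is minimax if and only if $b\le d-1$.*

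**Remark 3.** Remark 2 of [12] conjectures that the gap between (5) and (6) comes from $\tau_0$. By part (i), sufficient truncation does recover every $a$ for which (6) is strict. By Proposition 2, however, the endpoint can fail for all $\tau_0$.

The hyperprior (9) with $b=ar$ has the same tail order as (3), and the two coincide when $\kappa=1$. It is proper exactly when $b>r/2+1$. Thus (9) has a proper member giving a minimax estimator if and only if $d>r/2+2$. For equal eigenvalues this is Strawderman's condition $r\ge5$.

### 3.2. The marginal likelihood estimator

**Proposition 4.**

(i) *For arbitrary $\Lambda$, the estimator $\widehat\theta^{\rm ML}$ is not minimax if $d<r/2+2$. It is also not minimax if $d=r/2+2$ and $\sum_i(1-\rho_i)\{r+4-(3r+4)\rho_i\}>0$.*

(ii) *Let $r\ge4$. If $\kappa\le2(r-1)/(r+2)$, then $\widehat\theta^{\rm ML}$ is minimax. For each larger $\kappa$, there is a $\Lambda$ for which it is not.*

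(iii) *There is an absolute constant $r_0$ such that, for $r\ge r_0$ and $\kappa\le3-96/r$, the estimator $\widehat\theta^{\rm ML}$ is minimax if and only if $d\ge r/2+2$.*

**Remark 4.** The bound in (iii) cannot be raised to 3. For $k\ge1$, take $3k$ eigenvalues equal to 3 and $k+4$ equal to 1. Then $d=r/2+2$, and (i) excludes minimaxity. The proof of (iii) allows the likelihood to be multimodal and $\hat\tau^2$ to jump. The resulting $r_0$ is very large, so (ii) is the statement to use at ordinary sample sizes.

## 4. Small Area Estimation with Singular Priors

Consider the area-level model $y=\theta+\epsilon$, $\theta=X\beta+v$. Here $X$ is $m\times p$, and $\epsilon\sim\mathcal N_m(0,D)$ with $D=\operatorname{diag}(D_1,\dots,D_m)$ known. As in [12], let $v$ have a prior of the form (1) with a matrix $A$ in place of $C$. Assume that $X^\top AX$ is nonsingular and that $n=\operatorname{rank}(A)-p\ge3$. The Fay–Herriot model is the case $A=I_m$.

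Let $\widehat\theta^{\rm U}$ be the posterior mean under the uniform prior on $(\beta,\tau^2)\in\mathbb R^p\times(0,\infty)$. Let $\widehat\theta^{\rm RE}$ be the empirical best linear unbiased predictor based on the smallest global maximizer of the restricted likelihood. The loss is $\sum_i(\widehat\theta_i-\theta_i)^2/D_i$. Put
$$C_*=A-AX(X^\top AX)^{-1}X^\top A,\qquad d_*=\frac{\operatorname{tr}(C_*D)}{\lambda_{\max}(C_*D)},$$
and let $\kappa_*$ be the ratio of the largest to the smallest positive eigenvalue of $C_*D$.

**Proposition 5.**

(i) *If $\kappa_*\le(3n+2)/(n+2)$, then $\widehat\theta^{\rm U}$ is minimax if and only if $d_*\ge n/2+1$.*

(ii) *Proposition 4 holds for $\widehat\theta^{\rm RE}$ with $(n,d_*,\kappa_*)$ in place of $(r,d,\kappa)$.*

(iii) *Let $A=I_m$ and $R=\max_iD_i/\min_iD_i$. Then $\kappa_*\le R$. For every $X$ of rank $p$, the estimator $\widehat\theta^{\rm U}$ is minimax if $R\le2(n-1)/n$, and $\widehat\theta^{\rm RE}$ is minimax if $R\le2(n-1)/(n+2)$. For each larger $R$, the respective conclusion fails for some $X$ and $D$.*

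These statements concern the exact risk at every fixed $\theta$, so they hold even if the linking model is wrong. Proposition 8 of [12] instead compares second-order approximations of the model-based mean squared error.

**Example 1.** Take $A=I_{47}$ and an intercept only. Suppose that $k$ areas have sampling variance $2.5$ and the others have variance 1, where $2\le k\le45$. Then $n=46$, $\kappa_*=2.5$ and $d_*=(46/47)(47+1.5k)/2.5$. By part (i), $\widehat\theta^{\rm U}$ is minimax exactly when $k\ge10$. Neither condition in (5) holds for any of these $k$.

## 5. Concluding Remarks

The inequality $ar\le d-1$ characterizes minimaxity under the hyperprior (3) in the ranges of Proposition 1. Its analogue does so under (9) for all spectra. Outside those ranges, Propositions 2 and 3 still leave some cases of (3) undecided. We also do not know whether $3-7/(ar)$ can be replaced by $3-2/(ar+1)$ for every $a$, as it can for $a=1/2$. For REML, a practical value of $r_0$ remains to be found.

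## A. Appendix

### A.1. Notation and a sign inequality

We have $z\sim\mathcal N_r(\eta,I_r)$ with $\eta=H^\top\Sigma^{-1/2}\theta$, and $E$ refers to this distribution. If an estimator has the form $y-\Sigma^{1/2}H(f_1z_1,\dots,f_rz_r)^\top$ with bounded $f_i=f_i(z)$, its risk minus $m$ is
$$\Delta(\eta)=E\sum_i\{f_i^2z_i^2-2f_iz_i(z_i-\eta_i)\}.\tag{10}$$

Put
$$w=\frac1{1+\tau^2\lambda_r},\quad w_i=\frac1{1+\tau^2\lambda_i},\quad\gamma_i=\frac1{\rho_i}-1,\quad\mu_i=\frac1{1-(1-\rho_i)w}.$$
We regard $w_i$ and $\mu_i$ as nondecreasing functions of $w\in(0,1]$. They satisfy
$$w_i=\rho_iw\mu_i=\rho_iw+(1-\rho_i)ww_i,\qquad\mu_i=1+\gamma_iw_i\le1/\rho_i,\qquad w_i'=\rho_i\mu_i^2.\tag{11}$$

Let $f\ge0$ be bounded and even in $z_i$. Pairing $z_i$ with $-z_i$ gives
$$\eta_iE[z_if]\ge0.\tag{12}$$
If $f$ is also a smooth function of $(z_1^2,\dots,z_r^2)$ with bounded first derivatives, define $T_if=f-2\,\partial f/\partial(z_i^2)$. Stein's identity gives $E[z_i^2T_if]-Ef=\eta_iE[z_if]$. Therefore
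$$Ef\le E[z_i^2T_if].\tag{13}$$

### A.2. Three lemmas

The posterior density of $w$ is
$$g(w)\propto w^{b-2}\prod_i\mu_i^a\,\exp\Big(-\frac12\sum_iz_i^2w_i\Big),\qquad0<w\le w_0=\frac1{1+\tau_0^2\lambda_r}.\tag{14}$$
Here $b=ar$ under (3), while we set $a=0$ under (9). Write $\langle\cdot\rangle$ for posterior expectation, and Var and Cov for posterior variance and covariance. Put
$$c=\langle w\rangle,\quad e_i=\langle w_i\rangle,\quad V_i=\operatorname{Var}(w_i),\quad U_i=\operatorname{Cov}(w,w_i)\ge0,$$
$$B_i=e_i^2+(2-c)V_i+e_iU_i=(2-c)\langle w_i^2\rangle-e_i\langle(1-w)w_i\rangle.$$
For $\phi\in C^1[0,w_0]$, integrating $(w\phi g)'$ and using $b>1$ gives
$$\Big\langle w\phi'+(b-1)\phi+\phi\sum_iw_i\big(a\gamma_i-\tfrac12z_i^2\mu_i\big)\Big\rangle=w_0\phi(w_0)g(w_0).\tag{15}$$

Let $\tilde w$ be a second, independent posterior draw, and let $\langle\cdot\rangle$ average over both draws. Put
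$$\tilde w_i=w_i(\tilde w),\qquad s_i=w_i+\tilde w_i,\qquad K_i=\tfrac12(w-\tilde w)(w_i-\tilde w_i)\ge0.$$
Then $\langle K_i\rangle=U_i$ and $\langle K_is_i\rangle=\operatorname{Cov}(w,w_i^2)$. Since $w/w_i=1+\gamma_i-\gamma_iw$,
$$\tilde ww_i-w\tilde w_i=\gamma_iw_i\tilde w_i(w-\tilde w),\qquad\tilde ww_i^2-w\tilde w_i^2=w_i\tilde w_i(1+\gamma_is_i)(w-\tilde w).$$
Multiplying by $(w_k-\tilde w_k)/2$ and averaging yields
$$\begin{aligned}c\langle w_kw_i\rangle-\langle ww_k\rangle\langle w_i\rangle&=\gamma_i\langle K_kw_i\tilde w_i\rangle,\\c\langle w_kw_i^2\rangle-\langle ww_k\rangle\langle w_i^2\rangle&=\langle K_kw_i\tilde w_i(1+\gamma_is_i)\rangle.\end{aligned}\tag{16}$$

**Lemma 1.** *Under (3) or (9), $\Delta=E\widehat\Delta$, where*
$$\widehat\Delta=2(b+1-d)c+\sum_i\gamma_i\Xi_i-2w_0(2w_0-c)g(w_0),\tag{17}$$
$$\Xi_i=2(a-\rho_i)ce_i+2(2a-\rho_i)U_i-z_i^2B_i.$$
*The last term of (17) is nonpositive.*

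*Proof.* Since $\partial e_i/\partial z_i=-z_iV_i$, Stein's identity turns (10) into the expectation of
$$\widehat\Delta=-2\sum_ie_i+\sum_iz_i^2(2\langle w_i^2\rangle-e_i^2).$$
Take $\phi=2w-c$. From (11), $w\mu_i=(1+\gamma_i)w_i$ and $c=(1+\gamma_i)e_i-\gamma_i\langle ww_i\rangle$. Hence
$$\langle\phi w_i\rangle=ce_i+2U_i,\qquad\langle\phi w_i\mu_i\rangle=2\langle w_i^2\rangle-e_i^2+\gamma_iB_i.$$
Thus (15) gives
$$\sum_iz_i^2(2\langle w_i^2\rangle-e_i^2)=2(b+1)c+\sum_i\gamma_i\{2a(ce_i+2U_i)-z_i^2B_i\}-2w_0(2w_0-c)g(w_0).$$
Finally, $\sum_ie_i=dc+\sum_i\gamma_i\rho_i(ce_i+U_i)$ by (11), and $c\le w_0$. ∎

**Lemma 2.** *Under (3), suppose that $2a\kappa\le3$. Then, for every $k$ and $\eta$,*
$$(3b/4-1)\,EU_k\le E[ce_k+\gamma_kc\langle w_k^2\rangle].$$
*If $a=1/2$, the factor $3b/4-1$ may be replaced by $b-1$.*

*Proof.* Take $\phi=cw_k-\langle ww_k\rangle$ in (15). Then $\phi(w_0)\ge0$ and $\langle\phi\rangle=-U_k$. By (16),
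$$(b-1)U_k\le c\langle w_k\mu_k\rangle+\sum_i\gamma_i\big\langle K_kw_i\tilde w_i\{a\gamma_i-z_i^2(1+\gamma_is_i/2)\}\big\rangle.$$
For bounded $F(w,\tilde w)\ge0$, differentiation of (14) gives
$$T_i\langle F\rangle=\langle F(1+s_i-2e_i)\rangle\le\langle F(1+s_i)\rangle.$$
Apply (13) to $\langle F\rangle$ with $F=K_kw_i\tilde w_i(1+\gamma_is_i/2)/(1+s_i)$. This gives
$$(b-1)EU_k\le E[c\langle w_k\mu_k\rangle]+\sum_iE\langle K_k\Gamma_i\rangle,\qquad\Gamma_i=\gamma_iw_i\tilde w_i\Big(a\gamma_i-\frac{1+\gamma_is_i/2}{1+s_i}\Big).$$
It suffices to show that $\Gamma_i\le a/4$, and that $\Gamma_i\le0$ when $a=1/2$. Drop the index from $\gamma_i$, $s_i$ and $\Gamma_i$. We have $2a(1+\gamma)\le3$ and $0\le s\le2$.

Suppose that $\gamma\le2$. Then $(1+\gamma s/2)/(1+s)\ge(1+\gamma)/3\ge\gamma/2$, which settles the case $a=1/2$. In general $(1+\gamma)/3\ge2a(1+\gamma)^2/9$, so
$$\frac\Gamma a\le\frac\gamma9\{(2-\gamma)(2\gamma-1)\}_+\le\frac29\cdot\frac98=\frac14.$$

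Suppose that $\gamma>2$, so that $2a<1$, and put $x=\gamma s$. If $x<1$, then $\Gamma/a\le\gamma^2w_i\tilde w_i\le x^2/4<1/4$. If $x\ge1$, then $2a(\gamma+x)\le3+2a(x-1)\le2+x$, which says that $\Gamma\le0$. ∎

In the next lemma and in the proof of Proposition 1, we fix $i$, write $u=w_i$, and omit the index $i$ except in $z_i$.

**Lemma 3.** *We have $E[z_i^2B]\ge Ef$ for each of*
$$f_1=2\min(\rho,\tfrac12)U,\qquad f_2=\rho ce+\tfrac12(1-\rho)c\langle u^2\rangle.$$
*If $1\le\gamma\le2$, the same holds for*
$$f_3=\rho ce+2\rho U+(1-\rho)j\,c\langle u^2\rangle,\qquad j=\min(2\gamma-2,\,2-\gamma).$$

*Proof.* These functions are nonnegative, so by (13) it suffices to prove $Tf\le B$. Differentiation gives
$$\begin{aligned}T(ce)&=ce+cV+eU,\\TU&=\langle wu(1+u)\rangle-ce-c\langle u^2\rangle-2eU,\\T(c\langle u^2\rangle)&=c\langle u^2\rangle+c\operatorname{Cov}(u^2,u)+U\langle u^2\rangle.\end{aligned}$$

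*The function $f_1$.* Put $\alpha=\min(\rho,1/2)$. Dropping the term $-2eU$ from $TU$, we get
$$B-2\alpha TU\ge\langle2u^2-2\alpha wu(1+u)\rangle-(1-2\alpha)c\langle u^2\rangle+e\langle2\alpha w-(1-w)u\rangle.$$
By (11), $u\ge\alpha w+(1-\alpha)wu$. So the first term is at least $2(1-2\alpha)\langle wu^2\rangle\ge2(1-2\alpha)c\langle u^2\rangle$. Also $(1-w)u\le\rho w\le2\alpha w$. Hence $Tf_1\le B$.

*The function $f_2$.* Since $\operatorname{Cov}(u^2,u)\le\langle u^2\rangle\le e$, we have $T(c\langle u^2\rangle)\le2c(e^2+V)+eU$. By (11),
$$e=\rho c+(1-\rho)(ce+U).\tag{18}$$
Therefore $Tf_2\le e\{\rho c+(1-\rho)ce\}+cV+eU\le e^2+cV+eU\le B$.

*The function $f_3$.* By (18),
$$B=2\langle u^2\rangle-\rho ce-(1-\rho)ce^2-cV+\rho eU.$$
Using $\rho\langle wu\rangle=\langle u^2\rangle-(1-\rho)\langle wu^2\rangle$ and $\langle wu^2\rangle=c\langle u^2\rangle+\langle Ks\rangle$, we find
$$2\rho TU=2\langle u^2\rangle-2(1-\rho)c\langle u^2\rangle-2(1-2\rho)\langle Ks\rangle-2\rho ce-4\rho eU.$$
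With $k=i$, the identities (16) read
$$cV=eU+\gamma\langle Ku\tilde u\rangle,\qquad c\operatorname{Cov}(u^2,u)=U\langle u^2\rangle+\langle Ku\tilde u(1+\gamma s)\rangle.$$
Consequently,
$$\begin{aligned}B-T(\rho ce+2\rho U)&=(1-\rho)ce^2+(1+\rho)eU+\langle K\{2(1-2\rho)s-(3\rho-1)\gamma u\tilde u\}\rangle,\\T(c\langle u^2\rangle)&\le ce^2+3eU+\langle Ku\tilde u(1+\gamma+\gamma s)\rangle.\end{aligned}$$
Since $\gamma j\le\gamma(2-\gamma)\le1$, we have $1+\rho-3(1-\rho)j\ge(1-\rho)(1-j)$. Also $ce^2+eU=\langle u\tilde u(w+\tilde w)\rangle/2$. It follows that
$$\frac{B-Tf_3}{1-\rho}\ge\Big\langle Ku\tilde u\Big\{(1-j)\frac{w+\tilde w}{2K}+2\Big(1-\frac1\gamma\Big)\frac s{u\tilde u}-(2-\gamma)-j(1+\gamma+\gamma s)\Big\}\Big\rangle.$$

Ties have posterior probability zero, so by symmetry we may take $u>\tilde u$. Put $x=1/\tilde u-1/u>0$. From $1/w=\rho(1/u+\gamma)$ and $1/u\ge1$, we obtain
$$\frac{w+\tilde w}{2K}\ge\frac{(x+2+2\gamma)(x+1)}{x^2},\qquad\frac s{u\tilde u}\ge x+2,\qquad s\le1+\frac1x.$$
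The expression in braces is therefore at least
$$G(\gamma)=(1-j)\frac{(x+2+2\gamma)(x+1)}{x^2}+2\Big(1-\frac1\gamma\Big)(x+2)-(2-\gamma)-j\Big(1+2\gamma+\frac\gamma x\Big).$$

On $[1,4/3]$ we have $j=2\gamma-2$, and each term of $G$ is concave in $\gamma$. On $[4/3,2]$ we have $j=2-\gamma$, and each term is increasing. So it suffices to check $\gamma=1$ and $\gamma=4/3$. We have $G(1)=5/x+4/x^2>0$ and
$$18x^2G(4/3)=9x^3-32x^2+18x+28=(x-2)^2(9x+4)+12-2x.$$
This is positive for $0<x\le6$, and for $x>6$ its first term exceeds $2x$. Hence $Tf_3\le B$. ∎

### A.3. Proofs of the propositions

**Proof of Proposition 1.** Necessity is part of Proposition 2, proved below. Assume (6). By Lemma 1, it suffices to show $E\Xi\le0$ for each $i$.

*Case (c).* If $a\le\min(\rho,1/2)$, then
$$\Xi=2(a-\rho)\langle wu\rangle+2aU-z_i^2B\le f_1-z_i^2B,$$
and Lemma 3 applies.

*Case (b).* Put $h=2a/\rho-1\le2-7/b$, so that
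$$\Xi=\rho(h-1)ce+2\rho hU-z_i^2B.$$
This is nonpositive if $h\le0$. Otherwise $b>7/2$, and
$$\omega:=\frac{8h}{3b-4}\le\frac{8(2b-7)}{b(3b-4)}\le\min\Big(\frac12,\frac7b\Big).$$
Here the bound $1/2$ amounts to $3(b-6)^2+4\ge0$. In particular $h-1+\omega\le1$. By Lemmas 2 and 3,
$$E\Xi\le E[(h-1+\omega)\rho ce+\omega(1-\rho)c\langle u^2\rangle-z_i^2B]\le E[f_2-z_i^2B]\le0.$$

*Case (a).* Here $b=r/2$. Coordinates with $\rho\ge1/2$ are covered by the argument for (c). Suppose that $\rho<1/2$. Then $r/2+1\le d<r-1/2$, so $r\ge4$ and $b\ge2$. The assumption on $\kappa$ gives $\rho\ge(b+1)/(3b+1)$. Hence $1<\gamma<2$ and
$$\omega:=\frac{2(1-2\rho)}{b-1}\le\min(2-4\rho,\,3\rho-1)=\rho j.$$
Now $\Xi=(1-2\rho)ce+2\rho U+2(1-2\rho)U-z_i^2B$. Apply Lemma 2, with the factor $b-1$, to the third term. With Lemma 3 this gives
$$E\Xi\le E[(1-2\rho+\omega)ce+2\rho U+\omega\gamma c\langle u^2\rangle-z_i^2B]\le E[f_3-z_i^2B]\le0.\qquad∎$$

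**Proof of Proposition 2.** We use (14), so the calculation also covers (9). Let $\eta_t=(0,\dots,0,t)^\top$ and $z=\eta_t+\xi$, with $\xi\sim\mathcal N_r(0,I_r)$.

Since $1\le\mu_i\le\kappa$ and $w/\kappa\le w_i\le w$, comparison with gamma integrals gives
$$\langle w^k\rangle\le M_k(1+\|z\|^2)^{-k},\qquad g(w_0)\le M_k(1+\|z\|^2)^{-k},\qquad k=1,2,3,$$
with constants $M_k$ free of $z$. Also
$$t^2/(1+\|z\|^2)\le2(1+\|\xi\|^2).\tag{19}$$
Terms of (17) with $\gamma_i>0$ have $i<r$, and so $z_i=\xi_i$. These bounds justify dominated convergence below.

Fix $\xi$ and let $t\to\infty$. After a constant factor is removed, the posterior density of $x=t^2w$ converges to $x^{b-2}e^{-x/2}$. For large $t$ it is dominated by a multiple of $x^{b-2}e^{-x/4}$. Hence the moments of $t^2w$ converge to those of $\chi^2_{2b-2}$. Since $w_i=\rho_iw+O(w^2)$,
$$t^2c\to2(b-1),\quad t^2e_i\to2\rho_i(b-1),\quad t^4U_i\to4\rho_i(b-1),\quad t^4B_i\to4\rho_i^2(b^2-1).$$
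Lemma 1 now gives
$$t^2\Delta(\eta_t)\to4(b-1)(b+1-d).\tag{20}$$
If $b=d-1$, the first term of (17) vanishes identically, and
$$t^4\Delta(\eta_t)\to4(b-1)\sum_i(1-\rho_i)\{2a(b+1)-(3b+1)\rho_i\}.$$
Under either hypothesis of the proposition, $\Delta(\eta_t)>0$ for large $t$. ∎

**Proof of Proposition 3.** For (ii) we have $a=0$ in Lemma 1, so $\Xi_i\le0$. This proves sufficiency, and (20) proves necessity.

For (i), note that $\Xi_i\le2(2a-\rho_i)\langle ww_i\rangle$. By (11) and (17),
$$\widehat\Delta\le2\Big\langle w\Big\{1-b+\sum_i(2a-\rho_i)\mu_i\Big\}\Big\rangle.$$
Put $S=\sum_i\rho_i\mu_i=\sum_iw_i/w\ge d$. Condition (8) says that $2a\sum_i\mu_i-S\le b-1$ on $(0,w_0]$, so it implies minimaxity.

The right side of each inequality in (5) is nondecreasing in $\tau_0^2$. Thus each inequality, once true at $\tau_0^2$, is true at every $\tau^2\ge\tau_0^2$. Multiplying the first by $w_1/w=\mu_1/\kappa\le1$ gives
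$$S\ge2b\mu_1-(b-1)\mu_1/\kappa\ge2a\sum_i\mu_i-(b-1).$$
The second gives $2b\le d-wS\le(1-w)S$. Since $(1-w)\mu_i\le1$, it follows that $2a\sum_i\mu_i\le S$. In both cases (8) holds.

Finally,
$$2a\sum_i\mu_i-S\le2b-d+2a\sum_i(\mu_i-1),\qquad\lambda_r\tau^2\sum_i(\mu_i-1)\le r-d.$$
These prove the last assertion of (i) when $d<r$. When $d=r$, every $\mu_i$ equals 1 and the first inequality suffices. ∎

**Proof of Proposition 4.** Let $\hat w$ be the largest maximizer on $(0,1]$ of $\ell(w)=\sum_i(\log w_i-z_i^2w_i)$. With $q_i=w\rho_i\mu_i^2z_i^2$,
$$w\ell'=\sum_i(\mu_i-q_i),\qquad N:=-w^2\ell''=\sum_i\mu_i(2-\mu_i)+2\sum_iq_i(\mu_i-1).$$
At $\hat w$ we have $\sum_iq_i\le\sum_i\mu_i$, with equality if $\hat w<1$. Adding the optimality inequalities for two data points shows that $\hat w$ is nonincreasing in each $z_i^2$. Wherever $\hat w$ is locally a smooth root of $\ell'$ with $N>0$, implicit differentiation gives
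$$z_i\,\partial\hat w/\partial z_i=-2\hat wq_i/N.\tag{21}$$

*Part (i).* The inequality $\sum_iq_i\le\sum_i\mu_i$ gives $\hat w\le r\kappa^2/\|z\|^2$. Outside a fixed ball, therefore, $\hat w<1/4$. On $(0,1/4]$ we have $N\ge8r/9$, so $\hat w$ is smooth outside this ball.

Apply Stein's identity in (10) after a smooth cutoff around the ball. At $\eta=\eta_t$, the cutoff contributes an error that is exponentially small in $t$. Outside it, the integrand is
$$\widehat\Delta=w\sum_i\rho_iq_i-2w\sum_i\rho_i\mu_i+\frac{4w}N\sum_i\rho_i\mu_i^2q_i,\qquad w=\hat w.$$
Put $Q=\sum_i(1-\rho_i)q_i$, which is bounded. We have $\mu_i=1+(1-\rho_i)w+O(w^2)$ and
$$N=r+O(w^2+wQ),\qquad\sum_i\rho_i\mu_i^2q_i=\sum_i\mu_i-Q+O(wQ).$$
Hence
$$\widehat\Delta=(r+4-2d)w+w^2\sum_i(1-\rho_i)\Big(1-2\rho_i+\frac4r\Big)-\Big(1+\frac4r\Big)wQ+O(w^3+w^2Q).$$
For $z=\eta_t+\xi$, we have $t^2\hat w\to r$ and $Q/\hat w\to\sum_i\rho_i(1-\rho_i)\xi_i^2$, with $Q/\hat w\le\kappa\|\xi\|^2$. By (19) and dominated convergence, $t^2\Delta(\eta_t)\to r(r+4-2d)$. If $2d=r+4$, then
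$$t^4\Delta(\eta_t)\to r\sum_i(1-\rho_i)\{r+4-(3r+4)\rho_i\}.$$
This proves (i).

*Two bounds for parts (ii) and (iii).* Put $\psi_i=w_i+\gamma_iw_i^2/2$, so that $\psi_i'=\rho_i\mu_i^3\le\mu_i^2$. Define
$$J_i(f)=E[f\{1-z_i(z_i-\eta_i)\}].$$
Add $\sum_i\gamma_i\eta_iE[z_iw_i(\hat w)^2]$ to (10). This quantity is nonnegative by (12). Since $(1+\gamma_i)w_i^2z_i^2=wq_i$, we obtain
$$\Delta\le E\Psi(\hat w)+2\sum_iJ_i(\psi_i(\hat w)),\tag{22}$$
where $\Psi=\sum_i(w\mu_i-2\psi_i)$. With $\nu_i=\mu_i-1\ge(1-\rho_i)w$, the identities (11) give
$$\Psi(w)=\sum_i\{(1-w)\mu_i^2-1\}=-w\sum_i\{2\rho_i-1+(3\rho_i-1)\nu_i+\rho_i\nu_i^2\}.\tag{23}$$

Next, suppose that $\mu_1<2$ at a root of $\ell'$. Then
$$N\ge\sum_iq_i(2\mu_i-\mu_1)\ge(2-\mu_1)\sum_iq_i\mu_i^2.$$
The second step holds because the convex function $(2-\mu_1)x^2-2x+\mu_1$ is nonpositive at $x=1$ and at $x=\mu_1$. Where (21) applies, it follows that
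$$-2\sum_iz_i\frac{\partial\psi_i(\hat w)}{\partial z_i}\le\frac{4\hat w}{2-\mu_1(\hat w)}.\tag{24}$$

*Part (ii).* Here $\mu_i\le\kappa<2$, so $\ell''<0$ on $(0,1]$. Thus $\hat w$ is locally Lipschitz, and its gradient vanishes almost everywhere on $\{\hat w=1\}$. By Stein's identity, (22) and (24), it suffices to show $-\Psi(w)/w\ge4/(2-\mu_1)$.

Put $\rho_0=(r+2)/(2r-2)\le\rho_1$ and $\nu=\{1-(1-\rho_0)w\}^{-1}-1$. Then $\nu_1\le\nu\le(r-4)/(r+2)$. By the first form of (23), $\Psi$ does not decrease when $\rho_1,\dots,\rho_{r-1}$ are replaced by $\rho_0$. The second form then gives
$$-\Psi(w)/w\ge4+\tfrac12\nu\{r+8+(r+2)\nu\}.$$
This is at least $4/(1-\nu)$ provided $(1-\nu)\{r+8+(r+2)\nu\}\ge8$. The left side is concave in $\nu$, with endpoint values $r+8$ and 12. This proves minimaxity.

For larger $\kappa$, take $\lambda_1=\cdots=\lambda_{r-1}$. Then $d<r/2+2$, and (i) applies.

*Part (iii).* Necessity follows from (i). Assume $2d\ge r+4$, and split
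$$\psi_i(\hat w)=\psi_i(\hat w\wedge\tfrac12)+\int_{1/2}^1\psi_i'(t)I(\hat w>t)\,dt.\tag{25}$$

Consider the first term. Since $1-\rho_i\le2/3$, on $(0,1/2]$ we have $\mu_i\le1+w$ and $\ell''<0$. On $[1/2,1]$, the function $w/\mu_i=w-(1-\rho_i)w^2$ is at least its value at $1/2$, so $\ell'(w)\le\ell'(1/2)$. Thus $\hat w$ is the unique root in $(0,1/2)$ if $\ell'(1/2)<0$, and $\hat w\ge1/2$ otherwise. In particular, $\hat w\wedge\frac12$ is locally Lipschitz. By Stein's identity and (24), the first term of (25) contributes at most $E[4\hat w+8\hat w^2]$ to (22).

For the second term, let $\mathcal S_t=\{\hat w>t\}$ with $t\ge1/2$. Its sections in each coordinate are symmetric intervals. With $\varphi$ the standard normal density,
$$\int_{-h}^h\{1-x(x-\eta_i)\}\varphi(x-\eta_i)\,dx=h\{\varphi(h-\eta_i)+\varphi(h+\eta_i)\}\ge0,$$
so $J_i(I_{\mathcal S_t})\ge0$ for each $i$. On $\mathcal S_t$ we have $\ell'(1/2)\ge0$, which implies $\|z\|^2\le9r$. Put $\zeta=\|\eta\|/\sqrt r$. The Cauchy–Schwarz inequality and a normal tail bound give
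$$\sum_iJ_i(I_{\mathcal S_t})\le\{(2r+\|\eta\|^2)P(\|z\|^2\le9r)\}^{1/2}\le\sqrt{r(2+\zeta^2)}\,e^{-(\zeta-3)_+^2/4}.$$
If $\hat w<1$, then $r\le\sum_iq_i\le3\hat w\|z\|^2$. Hence always $\hat w\ge(1+3\|z\|^2/r)^{-1}$, and Jensen's inequality gives $E\hat w^3\ge(4+3\zeta^2)^{-3}$. Since $\psi_i'\le9$, the second term of (25) contributes at most $M\sqrt r\,E\hat w^3$ to (22), where
$$M=9\sup_{\zeta\ge0}(4+3\zeta^2)^3\sqrt{2+\zeta^2}\,e^{-(\zeta-3)_+^2/4}<\infty.$$

Now $3\rho_i-1\ge32/r$ and $\sum_i\rho_i(1-\rho_i)^2\ge(r-d)^2/(3r)$. Combining (22), (23) and the two contributions, we get
$$\Delta\le-E\Big[(2d-r-4)\hat w+\Big\{\frac{32(r-d)}r-8\Big\}\hat w^2+\Big\{\frac{(r-d)^2}{3r}-M\sqrt r\Big\}\hat w^3\Big].$$
Choose $r_0$ so that $r/48\ge M\sqrt r$ and $r/2\ge12+M\sqrt r$ for all $r\ge r_0$. If $r-d\ge r/4$, all three coefficients are nonnegative. If $r-d<r/4$, the first coefficient exceeds $8+M\sqrt r$, and it absorbs the other two because $\hat w\le1$. In both cases $\Delta\le0$. ∎

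**Proof of Proposition 5.** Integrating $\beta$ out under the uniform prior gives
$$\pi(\theta\mid\tau^2)\propto\tau^{-n}\exp\{-\theta^\top C_*\theta/(2\tau^2)\}.$$
The matrix $C_*$ has rank $n$, so this is (1) with $r=n$ and $\Sigma=D$.

Given $\tau^2$, the posterior mean of $\beta$ is its generalized least squares estimator. Hence the Bayes estimator in (2) is the best linear unbiased predictor. The likelihood in (2) is the likelihood integrated over $\beta$, which is the restricted likelihood (Harville [7]). Thus $\widehat\theta^{\rm RE}=\widehat\theta^{\rm ML}$, and $\widehat\theta^{\rm U}=\widehat\theta^{\rm HB}$ with $a=1/2$ and $\tau_0=0$.

The numbers $1/\lambda_i$ are the positive eigenvalues of $C_*D$, so $d=d_*$ and $\kappa=\kappa_*$. Parts (i) and (ii) follow from Propositions 1 and 4.

If $A=I_m$, then $C_*=WW^\top$ for a matrix $W$ with $W^\top W=I_n$. The positive eigenvalues of $C_*D$ are those of $W^\top DW$. Therefore $\kappa_*\le R$ and $d_*\ge1+(n-1)/R$, and the two sufficient conditions in (iii) follow.

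For sharpness, let $X$ consist of the first $p$ columns of $I_m$, and let $D=\operatorname{diag}(1,\dots,1,R)$. Then $d_*=1+(n-1)/R$, and Propositions 2 and 4(i) apply. ∎
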